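# Geometric Control Theory over Generic Nonlinear Networks: Exact Minimal Node Cardinalities for Disturbance Decoupling by Smooth Measurement Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the least number of input and output nodes needed for exact disturbance decoupling in a network of scalar nodes with generic smooth couplings, when smooth measurement feedback of any dynamical order is allowed. If the initial state is known, local decoupling is possible if and only if the minimal conditioned invariant *node set* lies in the maximal controlled invariant *subspace* of the linearization. If the initial state ranges over an open set, and no node is both an input and an output, decoupling is possible if and only if it can be achieved by statically canceling the couplings that leave a set of nodes. In both settings, and with no restriction on the placement, a node-set solution has minimal cardinality. For additive couplings it is found by a min-cut. For pairwise couplings subject to unknown loads, genericity can be replaced by an explicit condition, which Kuramoto networks satisfy.

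## I. Introduction

The Disturbance Decoupling Problem (DDP) asks for a feedback under which given target variables do not depend on an unmeasured disturbance. For linear systems it is solved by controlled and conditioned invariant subspaces [1], [2]. Lebon and Altafini [3] replaced these subspaces by sets of nodes, and used them to place a minimal number of actuators and sensors on a network. Their conditions are only sufficient, so their placements are shown to be optimal only among node-set designs. Their models are also linear, whereas the networks one wants to protect usually are not.

In this paper we prove converse theorems for nonlinear networks, valid against smooth dynamical controllers of every order. The answer depends on what is known about the operating conditions, a distinction that superposition hides in the linear case. In the table below, a star denotes a subspace and a circle denotes a node set.

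| Setting | Necessary and sufficient condition |
|---|---|
| Linear systems (classical) | $\mathcal S^*\subseteq\mathcal Z^*$ |
| Generic couplings, known initial state, local decoupling (Theorem 1) | $\mathcal S^\circ\subseteq\mathcal Z^*$ |
| Generic couplings, unknown initial state, disjoint input and output nodes (Theorem 2) | every disturbance-to-target path has an edge that static feedback can cancel |
| Pairwise couplings satisfying Assumption 1, unknown initial state and loads (Theorem 3) | the same path condition |

For arbitrary placements, Theorem 2 gives a necessary condition that is strong enough to settle the minimal cardinality problem (Theorem 4). For generic additive networks, the two placement problems of [3] turn out to be exactly the two nonlinear problems. The one posed there for dynamical feedback gives the optimum when the initial state is known. The one posed for static feedback gives the optimum when it is unknown, and then no smooth observer can save a single node.

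The main idea is to differentiate the closed loop with respect to one Taylor coefficient of one coupling. A coupling that depends on an unmeasured node can be varied in infinitely many independent ways. At any fixed order, the controller can respond in only finitely many. This locates the sensors, and a matching argument then counts the actuators.

*Literature review.* Invariant node sets originate in [4] and are developed in [3]. A min-cut algorithm for the static placement problem is given in [5], and linearized oscillator networks are treated in [6]. Generic solvability for linear structured systems goes back to [7], [8].

The nonlinear DDP was formulated geometrically in [9], [10], and its solution by dynamic state feedback is studied in [11]. For measurement feedback, the criteria known to us are one-sided or concern restricted classes, such as single-input single-output systems [12]–[14]. That nonlinearity can simplify graph conditions has been observed for accessibility and observability [15], and for identifiability [16].

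Our proofs use Fliess expansions [17] and the relation between generic rank and matchings [18]. The synthesis in Section V-B is a model inversion in the spirit of [11], organized by offsets as in [19].

Section II introduces the model. Section III contains the solvability conditions, Section IV the minimal cardinalities, Section V the feedback laws, and Section VI some examples. All proofs are in the Appendices.

## II. Elements of geometric control over nonlinear networks

### A. Nonlinear systems over networks

Let $\mathcal V=\{1,\dots,n\}$, and let $\mathcal H$ be a finite set of *couplings*. Each $e\in\mathcal H$ has a head $h_e\in\mathcal V$ and a tail $\tau_e\subseteq\mathcal V$, with $\tau_e\not\subseteq\{h_e\}$. We consider

$$\dot x=F(x)+Bu+Dw,\qquad y=Cx,\qquad z=Tx,\tag{1}$$

$$F_i(x)=\varphi_i(x_i)+\sum_{e:\,h_e=i}f_e(x_{\tau_e}),$$

where $x_i\in\mathbb R$ and all functions are smooth ($C^\infty$). The columns of $B,D,C^\top,T^\top$ are the canonical vectors $\mathbf e_i$ of the input, disturbance, output and target sets $\mathcal B,\mathcal D,\mathcal C,\mathcal T\subseteq\mathcal V$. We assume $\mathcal D\cap\mathcal T=\emptyset$. A node set is identified with the coordinate subspace that it spans.

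The digraph $\mathcal G$ has an edge $(j,i)$, $j\ne i$, whenever some coupling has head $i$ and has $j$ in its tail. The network is *pairwise* if there is one coupling $f_{ij}$ for each edge $(j,i)$, with tail $\{j\}$ or $\{i,j\}$. It is *additive* if, moreover, all tails are singletons.

A *controller* is a smooth system of any finite order,

$$\dot\xi=\gamma(\xi,y),\qquad u=\alpha(\xi,y),\qquad \xi(0)=\xi^0,\tag{2}$$

possibly defined only locally. Static and time-varying laws are special cases.

### B. Invariance for node sets

A set $\mathcal W$ is *separating* if $\mathcal D\subseteq\mathcal W\subseteq\mathcal V\smallsetminus\mathcal T$. As in [3], $\partial_-\mathcal W$ and $\partial_+\mathcal W$ are the sets of initial and final nodes of the edges that exit $\mathcal W$. The set $\mathcal W$ is *controlled invariant* if $\partial_+\mathcal W\subseteq\mathcal B$, and *conditioned invariant* if $\partial_-\mathcal W\subseteq\mathcal C$.

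A coupling $e$ *leaves* $\mathcal W$ if $\tau_e\cap\mathcal W\neq\emptyset$ and $h_e\notin\mathcal W$. We write $\tau(\mathcal W)$ for the union of the tails of these couplings. In an additive network, $\tau(\mathcal W)=\partial_-\mathcal W$.

Let $\mathcal S^\circ(\mathcal C)$ be the smallest conditioned invariant node set containing $\mathcal D$. It is obtained from $\mathcal D$ by repeatedly adding the out-neighbors of members that are not in $\mathcal C$. Let $\mathcal Z^\circ(\mathcal B)$ be the largest controlled invariant node set disjoint from $\mathcal T$.

Fix a point $x^0$, and put $A=F'(x^0)$. Let $\mathcal Z^*(\mathcal B)$ be the largest subspace $\mathcal Z\subseteq\ker T$ with $A\mathcal Z\subseteq\mathcal Z+\operatorname{Im}B$. Then $\mathcal Z^\circ(\mathcal B)\subseteq\mathcal Z^*(\mathcal B)$.

### C. Genericity

Let $a=(a_{e,\beta})$ collect the Taylor coefficients at $x^0$ of the functions $f_e$, for all multi-indices $\beta\ne0$.

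**Definition 1.** A statement holds *for generic couplings* if it holds whenever $\Pi(a)\ne0$, where $\Pi$ is a nonzero real polynomial in finitely many of the $a_{e,\beta}$ that depends only on $\mathcal H$, $\varphi$ and $x^0$.

The polynomial does not depend on the controller or on its order. The local dynamics $\varphi_i$ and the values $f_e(x^0)$ are arbitrary, so $x^0$ may be an equilibrium.

One explicit generic property will be used repeatedly. Call a position $(i,j)$ *allowed* if $i=j$ or $(j,i)$ is an edge.

**Definition 2.** Given an $n\times n$ matrix $A$ over a field, put $\hat A_{ii}=1$ and $\hat A_{ij}=-A_{ij}$ for $i\neq j$. Take a square submatrix of $\hat A$ and a set of its allowed positions that contains a perfect matching, and set all other entries to zero. We say that $A$ is *in general position* if every matrix obtained in this way is nonsingular.

A perfect matching is determined by its off-diagonal positions, so each of these finitely many determinants is a nonzero polynomial in the $A_{ij}$. The entries of $F'(x^0)$ on distinct edges are sums over disjoint nonempty sets of first-order coefficients $a_{e,\beta}$. Hence $F'(x^0)$ is in general position for generic couplings.

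## III. Disturbance decoupling over nonlinear networks: formulation and solution

A controller *decouples from $x(0)$* if any two continuous disturbances produce the same $z(t)$ for all sufficiently small $t\ge0$.

**Problem 1.** Find a controller (2) that decouples:

- **DDP-K** (known initial state): from $x(0)=x^0$.
- **DDP-U** (unknown initial state): from every $x(0)$ in a neighborhood of $x^0$.
- **DDP-L** (unknown loads): from every such $x(0)$, for each fixed continuous signal $\nu(t)\in\mathbb R^n$ added to the right-hand side of (1). The targets may depend on $\nu$.

Each requirement implies the preceding one. For a linear plant and a linear controller, the three coincide.

### A. Solvability of the DDP-K

**Definition 3.** A *compensation scheme* for $\mathcal I\subseteq\mathcal V$ is a triple $(\mathcal W,o,\sigma)$ with the following properties.

- $\mathcal I\subseteq\mathcal W\subseteq\mathcal V$. Each $j\in\mathcal W$ has an integer label $o_j\ge1$, and $o_j=1$ exactly when $j\in\mathcal I$.
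- Put $\mathcal R=(\mathcal W\cup\partial_+\mathcal W)\smallsetminus(\mathcal B\cup\mathcal I)$. For allowed positions $(i,j)\in\mathcal R\times\mathcal W$, put $\ell_{ii}=o_i-1$ and $\ell_{ij}=o_j$ if $j\ne i$. Let $m_i=\min_j\ell_{ij}$, and call $(i,j)$ *tight* if $\ell_{ij}=m_i$.
- The map $\sigma:\mathcal R\to\mathcal W\smallsetminus\mathcal I$ is injective, and every $(i,\sigma(i))$ is tight.

The label $o_j$ counts the integrations between the disturbance and $x_j$. Since $|\mathcal R|\le|\mathcal W\smallsetminus\mathcal I|$, every scheme satisfies

$$|\partial_+\mathcal W\smallsetminus\mathcal B|\le|(\mathcal B\cap\mathcal W)\smallsetminus\mathcal I|.\tag{3}$$

**Theorem 1 (DDP-K).** For generic couplings and all $\mathcal B,\mathcal C,\mathcal D,\mathcal T$, the following are equivalent:

(a) the DDP-K is solvable;

(b) $\mathcal S^\circ(\mathcal C)\subseteq\mathcal Z^*(\mathcal B)$;

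(c) $\mathcal S^\circ(\mathcal C)$ has a compensation scheme with $\mathcal W\cap\mathcal T=\emptyset$.

Thus nonlinearity replaces the subspace by a node set on the sensor side, and leaves the actuator side unchanged.

### B. Solvability of the DDP-U

Call an edge $(j,i)$ *cancelable* if $i\in\mathcal B$, and $\tau_e\subseteq\mathcal C$ for every coupling with $h_e=i$ and $j\in\tau_e$. In an additive network, this means $j\in\mathcal C$ and $i\in\mathcal B$.

**Theorem 2 (DDP-U).** For generic couplings and all $\mathcal B,\mathcal C,\mathcal D,\mathcal T$, solvability of the DDP-U implies that some separating set $\mathcal W$ satisfies

$$\tau(\mathcal W)\subseteq\mathcal C,\qquad |\partial_+\mathcal W\smallsetminus\mathcal B|\le|(\mathcal B\cap\mathcal C\cap\mathcal W)\smallsetminus\mathcal D|.\tag{4}$$

If in addition $\mathcal B\cap\mathcal C\subseteq\mathcal D\cup\mathcal T$, in particular if $\mathcal B\cap\mathcal C=\emptyset$, then the following are equivalent:

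(a) the DDP-U is solvable;

(b) some separating $\mathcal W$ has $\tau(\mathcal W)\subseteq\mathcal C$ and $\partial_+\mathcal W\subseteq\mathcal B$;

(c) every $\mathcal D$-to-$\mathcal T$ path contains a cancelable edge;

(d) a static output feedback decouples from every initial state.

For additive networks, (b) and (c) are the sufficient conditions of [3, Theorem 3]. Here they are necessary, even for dynamical controllers.

### C. Solvability of the DDP-L

**Assumption 1.** The network is pairwise. For each edge $(j,i)$, the following function has a nonzero Taylor series at $x^0$: $\partial_j^2f_{ij}$ if the tail is $\{j\}$, and $\partial_i\partial_j^2f_{ij}$ if the tail is $\{i,j\}$.

The Kuramoto couplings $f_{ij}=k_{ij}\sin(x_j-x_i)$ satisfy this assumption for all $k_{ij}\ne0$.

**Theorem 3 (DDP-L).** Under Assumption 1, and for all $\mathcal B,\mathcal C,\mathcal D,\mathcal T$, the DDP-L is solvable if and only if condition (b) of Theorem 2 holds.

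## IV. Minimal node cardinality DDP

**Problem 2.** Given the network, $\mathcal D$ and $\mathcal T$, minimize $|\mathcal B|+|\mathcal C|$ over all placements for which Problem 1 is solvable.

The sets $\mathcal B$ and $\mathcal C$ are unrestricted and may overlap.

**Theorem 4.**

(a) For generic couplings, the minimum for the DDP-U is

$$\min\{|\partial_+\mathcal W|+|\tau(\mathcal W)|:\ \mathcal W\text{ separating}\},\tag{5}$$

and it is attained by static feedback. For additive networks, (5) is the optimal value of Problem 2B of [3].

(b) For generic couplings, the minimum for the DDP-K is

$$\min\{|\partial_+\mathcal W|+|\partial_-\mathcal S|:\ \mathcal S\subseteq\mathcal W,\text{ both separating}\},\tag{6}$$

which is the optimal value of Problem 2C of [3].

(c) Under Assumption 1, the minimum for the DDP-L is (5).

**Remark 1.** For additive networks, (5) is computed in polynomial time by the min-cut algorithm of [5]. A variant of that construction computes (6). Use four copies $j',j'',j^-,j^+$ of each node, unit arcs $j'\to j^-$ and $j^+\to j''$, and infinite arcs $j'\to j''$. For each edge $(j,i)$, add infinite arcs $j^-\to i'$ and $j''\to i^+$. In a finite cut between $\mathcal D'$ and $\mathcal T''$, the primed and double-primed copies on the source side define separating sets $\mathcal S\subseteq\mathcal W$. The cheapest cut with these sets has value $|\partial_-\mathcal S|+|\partial_+\mathcal W|$.

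## V. Feedback synthesis

### A. Static output feedback

**Proposition 1.** Let $\mathcal W$ be separating, with $\tau(\mathcal W)\subseteq\mathcal C$ and $\partial_+\mathcal W\subseteq\mathcal B$. Then

$$u_i=-\sum_{e\text{ leaves }\mathcal W,\ h_e=i}f_e(x_{\tau_e}),\qquad i\in\mathcal B,$$

is an output feedback. It decouples from every initial state and under every load, for as long as solutions exist.

### B. Dynamical feedback

Let $\mathcal S\supseteq\mathcal D$ be conditioned invariant, and let $(\mathcal W,o,\sigma)$ be a compensation scheme for $\mathcal S$ with $\mathcal W\cap\mathcal T=\emptyset$. Put $\mathcal M=\sigma(\mathcal R)$. Let $\bar x$ be the solution of (1) from $x^0$ with $u=0$ and $w=0$. Define a reference $X$ as follows.

- For $j\in\mathcal S$, put $X_j=x_j$.
- For $j\notin\mathcal S\cup\mathcal M$, put $X_j=\bar x_j$.
- For $j\in\mathcal M$, generate $X_j$ by the integrator chain $X_j^{(o_j-1)}=\eta_j$, initialized with the derivatives of $\bar x_j$ at $0$.

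The signals $\eta$ and $u$ are determined by

$$\frac{d^{m_i-1}}{dt^{m_i-1}}\big(\dot X_i-F_i(X)\big)=0,\qquad i\in\mathcal R,\tag{7}$$

$$u_i=\dot X_i-F_i(X)\quad(i\in\mathcal B\smallsetminus\mathcal S),\qquad u_i=0\quad(i\in\mathcal B\cap\mathcal S).\tag{8}$$

**Proposition 2.** If $F'(x^0)$ is in general position, then (7)–(8) locally define a controller (2) that solves the DDP-K.

## VI. Examples

All networks in this section are additive.

**Example 1.** The network of [3, Example 2] has edges $3\to1$, $3\to4$, $1\to2$, $2\to3$, $2\to5$, with $\mathcal D=\{3\}$, $\mathcal T=\{5\}$, $\mathcal C=\{4\}$, $\mathcal B=\{2\}$. Its linear version can be decoupled by a static gain, although $\mathcal S^\circ=\mathcal V$. By Theorem 1, for generic nonlinear couplings no controller (2) decouples it, even from a known initial state.

**Example 2 (cost of an unknown initial state).** Join a disturbance node $d$ to a target $q$ by $N$ paths $d\to j\to q$, $j=1,\dots,N$. The value (6) is $2$, attained by $\mathcal C=\{d\}$ and $\mathcal B=\{q\}$. The value (5) is $N+1$.

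**Example 3 (overlapping inputs and outputs).** Take the edges $d\to c\to q$ and $b\to q$, with $\mathcal D=\{d\}$, $\mathcal T=\{q\}$, $\mathcal B=\{b\}$, $\mathcal C=\{b,c,d\}$. Where $f'_{qb}\ne0$, the feedback

$$u=-\varphi_b(x_b)-f'_{qc}(x_c)F_c(x)/f'_{qb}(x_b)$$

keeps $f_{qc}(x_c)+f_{qb}(x_b)$ constant, and so solves the DDP-U. No edge is cancelable. Hence the hypothesis on $\mathcal B\cap\mathcal C$ in Theorem 2 cannot be dropped. The inequality in (4) is an equality for $\mathcal W=\{b,c,d\}$.

**Example 4 (no fixed order of derivatives suffices).** Take $\varphi=0$, the path $d\to p\to j\to q$, and edges $j\to k$ for $k=1,\dots,N$. Let $\mathcal D=\{d\}$, $\mathcal T=\mathcal B=\{q\}$ and $\mathcal C=\{d,p,1,\dots,N\}$. No edge is cancelable.

For almost all polynomial couplings of degree $N$, there are constants $\lambda_k$ with $f'_{qj}=\lambda_0+\sum_k\lambda_kf_{kj}$. The signals $g=\sum_k\lambda_kx_k$, $v=f_{jp}(x_p)$ and $\dot v=f'_{jp}(x_p)f_{pd}(x_d)$ are functions of $y$. The controller

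$$\dot\xi=\lambda_0v-g\dot v,\qquad u=-\xi-gv$$

keeps $\dot x_q=f_{qj}(x_j)+u$ constant, and so solves the DDP-U. For this graph, the polynomial $\Pi$ of Theorem 2 must therefore involve derivatives of order greater than $N$.

## VII. Conclusion

For generic smooth couplings, node-set placements are optimal among all placements that admit a smooth decoupling controller. Whether an observer can reduce their size depends on whether the initial state is known.

Some questions remain open. For the DDP-U with a prescribed placement in which inputs and outputs overlap outside $\mathcal D\cup\mathcal T$, we have a necessary condition and a sufficient one, but no characterization. The polynomial $\Pi$ is shown to exist but is not exhibited. Closed-loop stability and vector-valued nodes are not treated.

## Appendix A. Formal closed loops

Translate coordinates so that $x^0=0$.

### 1) Controllers

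For a list $\lambda=(\beta_0,\dots,\beta_k)$ of multi-indices, put $|\lambda|=k+\sum_l|\beta_l|$ and

$$E_{(\beta_0)}(y)=y^{\beta_0},\qquad E_{(\beta_0,\dots,\beta_k)}(y)=y^{\beta_0}\int_0^tE_{(\beta_1,\dots,\beta_k)}(y).$$

There are finitely many $\lambda$ of each size, and $E_{(0)}=1$. At the level of Taylor series in $(x(0),t)$, every controller (2) has the form

$$u=\sum_\lambda c_\lambda E_\lambda(y),\tag{9}$$

with constant vectors $c_\lambda$. To see this, expand $\alpha(\xi,y)\sim\sum_\beta y^\beta\alpha_\beta(\xi)$, write

$$\alpha_\beta(\xi(t))=\alpha_\beta(\xi^0)+\int_0^t(\nabla\alpha_\beta\cdot\gamma)(\xi,y),$$

and repeat with the integrand. After $k$ steps the remainder is $O(t^k)$.

### 2) Trajectories

Let $\mathbb K\supseteq\mathbb R$ be a field. We allow the coefficients $a$, $b$, $c$ in (9) and in

$$F_i=b_i+\varphi_i(x_i)+\sum_{e:\,h_e=i}\ \sum_{\beta\neq0}a_{e,\beta}\,x^\beta$$

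to take values in $\mathbb K$. Here $\varphi_i$ stands for its fixed real Taylor series.

Put $w_d=\sum_k\omega_{d,k}t^k$ for $d\in\mathcal D$, with indeterminates $\omega$. Let $\chi=0$ for the DDP-K, and let $\chi=(\chi_1,\dots,\chi_n)$ be indeterminates otherwise. By Picard iteration, the equation

$$x=\chi+\int_0^t\Big(F(x)+B\sum_\lambda c_\lambda E_\lambda(Cx)+Dw\Big)\tag{10}$$

has a unique solution with entries in the ideal $(\chi,t)$ of $\mathbb K[\omega][[\chi,t]]$. Each coefficient of $x$ is a fixed real polynomial in finitely many of $a,b,c$.

Call a series *undisturbed* if it does not involve $\omega$. Call the formal loop (10) *decoupled* if $x_q$ is undisturbed for all $q\in\mathcal T$. A controller solving the DDP-K or the DDP-U yields a decoupled formal loop over $\mathbb R$, because polynomial disturbances realize any finite list of values of $\omega$.

Call the loop *transcendental* if the $a_{e,\beta}$ are algebraically independent over $\mathbb R$.

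**Lemma 1.** Fix $\mathcal B,\mathcal C,\mathcal D,\mathcal T$, and either the DDP-K or the DDP-U. If no transcendental loop is decoupled, then the problem is unsolvable for generic couplings.

*Proof.* Let $\mathfrak J\subseteq\mathbb R[a,b,c]$ be the ideal generated by the coefficients of all monomials of $Tx$ that involve $\omega$. If $\mathfrak J\cap\mathbb R[a]=0$, then $\mathfrak J$ generates a proper ideal of $\mathbb R(a)[b,c]$. The quotient by a maximal ideal containing it is a field that carries a decoupled transcendental loop, contrary to the hypothesis. So $\mathfrak J$ contains a nonzero $\Pi\in\mathbb R[a]$. It vanishes whenever the problem is solvable. ∎

There are finitely many choices of the four node sets, and the corresponding polynomials can be multiplied. It is therefore enough to prove the necessity of a graph condition for transcendental loops.

### 3) Variations

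The first variation of (9) in a direction $\tilde y$ has the form

$$k_0(t)\tilde y(t)+\int_0^tk_1(t,s)\tilde y(s)\,ds.$$

This follows by varying one factor of $E_\lambda$ and integrating over the other time variables. The contribution of $\lambda$ has order at least $|\lambda|-2$, so $k_0$ and $k_1$ are well-defined formal series. Put $A(t)=F'(x(t))$, and define $\Phi(t,s)$ by $\Phi(s,s)=I$ and

$$\partial_t\Phi(t,s)=\big(A(t)+Bk_0(t)C\big)\Phi(t,s)+B\int_s^tk_1(t,r)C\,\Phi(r,s)\,dr.\tag{11}$$

Write $(\Psi*\rho)(t)=\int_0^t\Psi(t,s)\rho(s)\,ds$. Then $v=\Phi*\rho$ is the unique solution, with $v(0)=0$, of the linearized loop forced by $\rho$. In particular,

$$\dot v_i=(A(t)v)_i+\rho_i\quad(i\notin\mathcal B),\qquad \dot v(0)=\rho(0).\tag{12}$$

Differentiating (10) gives

$$\partial x/\partial\omega_{d,k}=\Phi*(t^k\mathbf e_d).\tag{13}$$

Now suppose that the loop is transcendental, and fix $(e,\beta)$. In characteristic zero, the derivation $\partial/\partial a_{e,\beta}$ of $\mathbb R(a)$ extends to a derivation $\Delta$ of $\mathbb K$. Applying $\Delta$ to the coefficients in (10) gives, for each node $q$,

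$$\Phi_{q,h_e}*x^\beta=\Delta x_q+\sum_{i\in\mathcal V}\sum_\lambda\theta_{i,\lambda}\ \Phi_{qi}*E_\lambda(y).\tag{14}$$

The scalars $\theta_{i,\lambda}\in\mathbb K$ come from $-\Delta b$ and $-\Delta c$. They depend on $(e,\beta)$, but the series that they multiply do not.

## Appendix B. Two auxiliary lemmas

In this appendix, $\mathbb F$ is a field of characteristic zero.

**Lemma 2.** Let $0\ne\Psi\in\mathbb F[[t,s]]$ and $0\neq Y\in t\,\mathbb F[[t]]$.

(a) $\Psi*Y^N\ne0$ for all large $N$.

(b) Let $\delta$ be a derivation of $\mathbb F$, applied coefficientwise. If $\delta(\Psi*Y^N)=0$ for all $N\geq1$, then $\delta Y=0$.

*Proof.* Write $Y=y_0\zeta^m$, with $y_0\in\mathbb F$, $m\geq 1$ and $\zeta=t+O(t^2)$. Taking $\zeta(s)$ as the integration variable gives

$$\Psi*Y^N=Y^NH,\qquad H=\sum_{p,q\ge0}\frac{\psi_{pq}\,\zeta^{p+q+1}}{mN+q+1},$$

where the $\psi_{pq}\in\mathbb F$ do not depend on $N$ and are not all zero. The rational functions $1/(mN+q+1)$ of $N$ are linearly independent. Considering the least $p+q$ with $\psi_{pq}\ne0$ shows that $H\ne0$ in $\mathbb F(N)[[t]]$. This proves (a).

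In case (b), $NH\,\delta Y+Y\,\delta H=0$ for all integers $N\geq 1$. Hence this identity holds in $\mathbb F(N)[[t]]$, with $\delta N=0$. Every coefficient of $H$ is $O(1/N)$, so we can expand

$$H=\sum_{r\ge r_0}N^{-r}H_r,\qquad H_r\in\mathbb F[[t]],\quad H_{r_0}\ne0.$$

The coefficient of $N^{1-r_0}$ in the identity is $H_{r_0}\delta Y$. Thus $\delta Y=0$. ∎

By (a), a kernel that annihilates every power $t^k$ is zero.

**Lemma 3.** Let $A(t)\in\mathbb F[[t]]^{n\times n}$ vanish outside the allowed positions, with $A(0)$ in general position. Let $\mathcal I\subseteq\mathcal V$ and $\mathcal N\subseteq(t\,\mathbb F[[t]])^n$ satisfy:

(i) $\dot v_i=(A(t)v)_i$ for all $v\in\mathcal N$ and $i\notin\mathcal B\cup\mathcal I$;

(ii) the span of the vectors $\dot v(0)$, $v\in\mathcal N$, is the coordinate subspace $\mathcal I$.

Then $\mathcal I$ has a compensation scheme whose set $\mathcal W$ is the union of the supports of the vectors in $\mathcal N$.

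*Proof.* For $j\in\mathcal W$, let $o_j$ be the least order in $t$ of $v_j$ over $v\in\mathcal N$. By (ii), $\mathcal I\subseteq\mathcal W$, and $o_j=1$ exactly on $\mathcal I$.

Let $J\in\mathbb F^{\mathcal R\times\mathcal W}$ agree with $\hat A(0)$ at the tight positions and vanish elsewhere. Every row has a tight position. For $v\in\mathcal N$, put $\bar v=(v_j^{(o_j)}(0))_{j\in\mathcal W}$. For $i\in\mathcal R$, differentiate the equation in (i) $m_i$ times at $t=0$. The term $A_{ii}v_i$ has order greater than $m_i$, and only the tight terms survive. Hence $J\bar v=0$. In particular, no coordinate vanishes identically on $\ker J$.

By König's theorem, the tight positions are covered by a set of rows $\mathcal R_0$ and a set of columns $\mathcal W_0$ whose total size equals that of a maximum matching. Such a matching pairs $\mathcal W_0$ with rows outside $\mathcal R_0$, and those rows vanish outside the columns $\mathcal W_0$. By general position, every vector of $\ker J$ then vanishes on $\mathcal W_0$. So $\mathcal W_0=\emptyset$ and $\mathcal R_0=\mathcal R$. All rows are matched, and $J$ has full row rank by general position.

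By (ii), $\ker J$ projects onto $\mathbb F^{\mathcal I}$. Each column indexed by $\mathcal I$ is therefore a combination of the columns indexed by $\mathcal W\smallsetminus\mathcal I$. The latter thus contain a nonzero minor of size $|\mathcal R|$, and a nonzero term of this minor defines $\sigma$. ∎

In a transcendental loop, $A(0)=F'(\chi)$ is in general position, because the relevant determinants are nonzero at $\chi=0$.

## Appendix C. Proofs of Section III

**Lemma 4.** Let $\chi=0$, and consider a decoupled transcendental loop. If $d\in\mathcal D\smallsetminus\mathcal C$ and $(d,i)$ is an edge with $i\notin\mathcal D$, then the loop stays decoupled when $i$ is added to $\mathcal D$.

*Proof.* Work in the enlarged loop, and denote the new indeterminates by $\omega'_k$. We use two gradings. The *degree* of a monomial is its degree in $\omega'$. Its *weight* is obtained by giving weight $1$ to $t$ and $s$, weight $-(k+1)$ to $\omega_{d,k}$, and weight $0$ to all other indeterminates.

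The series $\Omega=\int_0^tw_d$ is homogeneous of weight $0$, and integration raises weights by one. By Picard iteration, all monomials of $x-\Omega\mathbf e_d$ have weight at least $1$, and all monomials of $\Phi$ have weight at least $0$. Since $d\notin\mathcal C$, all monomials of $E_\lambda(y)$ have weight at least $|\lambda|$.

Suppose that $\Phi_{qi}\ne0$ for some $q\in\mathcal T$. Let $r$ be the least degree in $\Phi_{qi}$, and let $\kappa$ be the least weight among its monomials of degree $r$. Let $\Psi\ne0$ be its component of degree $r$ and weight $\kappa$. Let $\Lambda$ be the projection onto degree $r$ and weight $\kappa+1$.

By (13), all monomials of $\partial x_q/\partial\omega'_k$ have degree at least $r$. So $x_q$ has no monomials of degree $1,\dots,r$. Its component of degree $0$ lies in $\mathbb K[[t]]$ by hypothesis. Hence $\Lambda x_q\in\mathbb K\,t^{\kappa+1}$, and the same holds for $\Lambda\Delta x_q$, for every derivation $\Delta$ of $\mathbb K$.

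Choose $e$ with $h_e=i$ and $d\in\tau_e$. Apply $\Lambda$ to (14) with $x^\beta=x_d^N$, $N\geq1$. The left side becomes $\Psi*\Omega^N$. The right side lies in the $\mathbb K$-span of $t^{\kappa+1}$ and the series $\Lambda(\Phi_{ql}*E_\lambda(y))$ with $l\in\mathcal V$ and $|\lambda|\le\kappa$. This space is finite-dimensional and independent of $N$.

However, $\Psi*\Omega^N$ is divisible by $t^N$, and it is nonzero for large $N$ by Lemma 2(a). These series span an infinite-dimensional space, a contradiction. Hence $\Phi_{qi}=0$ for all $q\in\mathcal T$. By (13), the targets do not involve $\omega'$. ∎

**Proof of Theorem 1.** We include general position of $A$ among the generic conditions.

(a)⇒(c). By Lemma 1, it suffices to consider a decoupled transcendental loop. By repeated use of Lemma 4, it stays decoupled with disturbance set $\mathcal S^\circ$. By (13), the vectors $\Phi*\mathbf e_i$, $i\in\mathcal S^\circ$, vanish on $\mathcal T$. By (12), they satisfy the hypotheses of Lemma 3 with $\mathcal I=\mathcal S^\circ$ and $\mathbb F=\mathbb K(\omega)$. This gives (c).

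(c)⇒(a). This is Proposition 2.

(c)⇒(b). Apply Proposition 2 to the linear vector field $Ax$, with initial state $0$ and disturbance set $\mathcal S^\circ$. Then (7)–(8) define a linear time-invariant controller. Take the closed-loop subspace reachable from the disturbances, and project it onto the plant coordinates. The projection is a controlled invariant subspace between $\mathcal S^\circ$ and $\ker T$.

(b)⇒(c). Choose $L$ with $(A-BL)\mathcal Z^*\subseteq\mathcal Z^*$. The vectors $\int_0^t\exp((A-BL)s)\,\mathbf e_i\,ds$, $i\in\mathcal S^\circ$, vanish on $\mathcal T$. They satisfy the hypotheses of Lemma 3 with $\mathcal I=\mathcal S^\circ$ and $A(t)=A$. ∎

From now on, $\chi$ consists of indeterminates, and $\mathbb F$ is the fraction field of $\mathbb K[\omega][[\chi]]$. Put

$$\mathcal W=\{i:\ x_i\text{ is not undisturbed}\}.$$

Call a node $i$ *hidden* if $\Phi_{qi}=0$ for all $q\notin\mathcal W$. Hidden nodes lie in $\mathcal W$, because $\Phi_{ii}(s,s)=1$. By (13) and Lemma 2(a), every node of $\mathcal D$ is hidden.

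**Lemma 5.** In a transcendental loop, if $\tau_e\cap\mathcal W\ne\emptyset$ and $\tau_e\not\subseteq\mathcal C$, then $h_e$ is hidden.

*Proof.* Choose $j\in\tau_e\smallsetminus\mathcal C$ and $k\in\tau_e\cap\mathcal W$, possibly equal. Let $\delta$ be a partial derivative with respect to one of the $\omega$, chosen so that $\delta x_k\ne0$. Fix $q\notin\mathcal W$, and put $\Psi=\Phi_{q,h_e}$. We claim that

$$\delta(\Psi*x_k^M)=0\qquad\text{for all }M\ge0.\tag{15}$$

Suppose that this fails for some $M$. Choose a monomial in $t$, $\omega$ and the $\chi_l$, $l\ne j$, whose coefficient in $\delta(\Psi*x_k^M)$ is a nonzero element of $\mathbb K[[\chi_j]]$. Let $\Lambda$ extract the coefficient of this monomial. Let $\kappa$ be its total degree in $t$ and the $\chi_l$. Define

$$p_N=\Lambda\delta\big(\Psi*(x_j^Nx_k^M)\big)\in\mathbb K[[\chi_j]],$$

so that $p_0\neq0$.

*The $p_N$ span a finite-dimensional space.* For $N\ge1$, apply $\Lambda\delta$ to (14) with $x^\beta=x_j^Nx_k^M$. The series $\Delta x_q$ is undisturbed, so it drops out. Since $j\notin\mathcal C$, the series $E_\lambda(y)$ has order at least $|\lambda|$ in $t$ and the $\chi_l$, $l\ne j$. So the terms with $|\lambda|>\kappa$ drop out too. Thus $p_N$ is a $\mathbb K$-linear combination of finitely many series that do not depend on $N$.

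*The $p_N$ span an infinite-dimensional space.* Write $x_j=\chi_j+Y$, where $t$ divides $Y$, and put $g_l=\Lambda\delta(\Psi*(Y^lx_k^M))$. Then $g_l=0$ for $l>\kappa$, and the binomial theorem gives

$$\chi_j^{\kappa-N}p_N=\sum_{l=0}^{\kappa}\binom Nl\chi_j^{\kappa-l}g_l .$$

The right side is a power series in $\chi_j$ whose coefficients are polynomials in $N$. It is nonzero at $N=0$, so its order is finite and constant for all large $N$. For large $N$, the $p_N$ therefore have distinct orders and are linearly independent.

This contradiction proves (15). It follows that $\delta(\Psi*(x_k-\chi_k)^M)=0$ for all $M$. Since $\delta(x_k-\chi_k)\ne0$, Lemma 2(b) forces $\Psi=0$. ∎

**Proof of Theorem 2.** By Lemma 1, it suffices to prove (4) for a decoupled transcendental loop. In such a loop $\mathcal W$ is separating. The head of a coupling that leaves $\mathcal W$ is not hidden, so Lemma 5 gives $\tau(\mathcal W)\subseteq\mathcal C$.

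Let $\mathcal I$ consist of the hidden nodes together with $\mathcal W\smallsetminus\mathcal C$. Let $\mathcal N$ consist of three families:

- the vectors $\partial x/\partial\omega_{d,k}$;
- the vectors $\Phi*\mathbf e_i$, for hidden $i$;
- the vectors $t\,\mathbf e_j$, for $j\in\mathcal W\smallsetminus\mathcal C$.

All are supported in $\mathcal W$, and the supports of the first family cover $\mathcal W$. The first two families satisfy hypothesis (i) of Lemma 3, by (12), (13) and $\mathcal D\subseteq\mathcal I$. The third satisfies it because $j\in\mathcal I$ and, by Lemma 5, all out-neighbors of $j$ are hidden. By (12), the initial derivatives span exactly $\mathcal I$, which is hypothesis (ii).

Lemma 3 now gives (3). Since $\mathcal W\smallsetminus\mathcal I\subseteq\mathcal C\smallsetminus\mathcal D$, we obtain (4).

If $\mathcal B\cap\mathcal C\subseteq\mathcal D\cup\mathcal T$, the right side of the inequality in (4) is zero, so (a)⇒(b). Proposition 1 gives (b)⇒(d), and (d)⇒(a) is immediate.

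Condition (b) says that all edges exiting some separating set are cancelable, which implies (c). Conversely, under (c), the nodes reachable from $\mathcal D$ along non-cancelable edges form such a set. ∎

**Proof of Theorem 3.** Sufficiency is Proposition 1. For necessity, take $\mathbb K=\mathbb R$, and add to (10) the loads $\nu_r=\sum_k\nu_{r,k}t^k$, with new indeterminates $\nu_{r,k}$. A series is still called undisturbed if it does not involve $\omega$. The set $\mathcal W$ is separating, as before.

Let $\psi\in\mathbb R[[x]]$ be such that $\psi(x(t))$ is undisturbed. Its derivatives with respect to all $\nu_{r,k}$ are undisturbed. By the analogue of (13) and Lemma 2(a), so is the kernel

$$\sum_l\partial_l\psi(x(t))\,\Phi_{lr}(t,s).$$

This has two consequences, valid for every node $r$.

1. Setting $s=t$ shows that $\partial_r\psi(x(t))$ is undisturbed.
2. Taking $\psi=x_i$ with $i\notin\mathcal W$, and evaluating (11) at $s=t$, shows that $\partial_rF_i(x(t))+(Bk_0(t)C)_{ir}$ is undisturbed. The second term is zero unless $i\in\mathcal B$ and $r\in\mathcal C$.

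Let $(j,i)$ be an edge exiting $\mathcal W$. Let $\delta$ be a partial derivative in $\omega$ with $\delta x_j\ne0$, and note that $\delta x_i=0$.

If $i\notin\mathcal B$ or $j\notin\mathcal C$, then $\partial_jf_{ij}(x(t))$ is undisturbed, by the second consequence. Hence $\partial_j^2f_{ij}(x(t))\,\delta x_j=0$. The first factor is nonzero at $t=0$, by Assumption 1, which is a contradiction. So $i\in\mathcal B$ and $j\in\mathcal C$.

Finally, suppose that the tail is $\{i,j\}$ and $i\notin\mathcal C$. By the second consequence, $\partial_iF_i(x(t))$ is undisturbed. By the first, so is $\partial_j\partial_iF_i(x(t))=\partial_j\partial_if_{ij}(x(t))$. Hence $\partial_i\partial_j^2f_{ij}(x(t))\,\delta x_j=0$, again contradicting Assumption 1.

Therefore $\partial_+\mathcal W\subseteq\mathcal B$ and $\tau(\mathcal W)\subseteq\mathcal C$. ∎

## Appendix D. Proofs of Section IV

**Proof of Theorem 4.** Each of (3) and (4) implies

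$$|\partial_+\mathcal W|\le|\mathcal B\smallsetminus\mathcal W|+|\mathcal B\cap\mathcal W|=|\mathcal B|.$$

(a) By (4), every feasible placement has size at least (5). By Proposition 1, the placement $\mathcal B=\partial_+\mathcal W$, $\mathcal C=\tau(\mathcal W)$ is feasible for every separating $\mathcal W$. Problem 2B of [3] minimizes $|\mathcal B|+|\mathcal C|$ subject to the existence of a separating set that is controlled and conditioned invariant. Its value is (5) when $\tau(\mathcal W)=\partial_-\mathcal W$.

(b) For a feasible placement, Theorem 1(c) gives separating sets $\mathcal S^\circ\subseteq\mathcal W$ with $\partial_-\mathcal S^\circ\subseteq\mathcal C$ and $|\partial_+\mathcal W|\le|\mathcal B|$. So its size is at least (6).

Problem 2C of [3] minimizes $|\mathcal B|+|\mathcal C|$ subject to $\mathcal S^\circ(\mathcal C)\subseteq\mathcal Z^\circ(\mathcal B)$. Every such placement is feasible, by Theorem 1(b). For separating sets $\mathcal S\subseteq\mathcal W$, the placement $\mathcal C=\partial_-\mathcal S$, $\mathcal B=\partial_+\mathcal W$ satisfies

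$$\mathcal S^\circ(\mathcal C)\subseteq\mathcal S\subseteq\mathcal W\subseteq\mathcal Z^\circ(\mathcal B).$$

Hence both minima equal (6).

(c) This follows directly from Theorem 3. ∎

## Appendix E. Proofs of Section V

**Proof of Proposition 1.** The law uses only nodes of $\tau(\mathcal W)\subseteq\mathcal C$, and it cancels every coupling that leaves $\mathcal W$. The equations of the nodes outside $\mathcal W$, which include the targets, then contain neither $x_{\mathcal W}$ nor $w$. ∎

**Proof of Proposition 2.** For $i\in\mathcal R$ we have $i\notin\mathcal S$, and hence $m_i\ge1$. For $j\in\mathcal W$, equation $i$ of (7) contains derivatives of $X_j$ of order at most $o_j-1$. It contains that order only if $(i,j)$ is tight.

In particular, the variables $x_j$, $j\in\mathcal S$, enter (7)–(8) undifferentiated. They enter only if $j\in\partial_-\mathcal S\subseteq\mathcal C$. So (7) is a smooth square system of equations for $\eta$, whose parameters are $t$, the integrator states and $y$.

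The derivatives of $\bar x$ at $t=0$ solve this system. At that point, its Jacobian with respect to $\eta$ is the $\mathcal R\times\mathcal M$ submatrix of $\hat A$, restricted to the tight positions. These positions contain the perfect matching $\sigma$, so the Jacobian is nonsingular. The implicit function theorem gives $\eta$, and then (8) gives $u$, as smooth functions of the parameters. This is a controller (2), with $t$ as one of its states.

Put $\rho_i=\dot X_i-F_i(X)$ for $i\in\mathcal R$. For $l<m_i-1$, the derivative $\rho_i^{(l)}$ depends only on $t$ and the integrator states, so the initialization gives $\rho_i^{(l)}(0)=0$. Together with (7), this yields $\rho_i\equiv0$. We conclude that

$$\dot X_i=F_i(X)+(Bu)_i\qquad\text{for all }i\notin\mathcal S.$$

For $i\in\mathcal R$ this was just shown, and for $i\in\mathcal B$ it is (8). Every remaining node lies outside $\mathcal W$ together with its in-neighbors, and $X=\bar x$ on those nodes.

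Since $\mathcal D\subseteq\mathcal S$, the vectors $X_{\mathcal V\smallsetminus\mathcal S}$ and $x_{\mathcal V\smallsetminus\mathcal S}$ solve the same initial value problem, driven by $x_{\mathcal S}$ and $u$. They therefore coincide. As $\mathcal T\cap\mathcal W=\emptyset$, we get $z=T\bar x$ for small $t$, whatever the disturbance. ∎

## References

[1] G. Basile and G. Marro, *Controlled and Conditioned Invariants in Linear System Theory*, Prentice Hall, 1992.

[2] J. M. Schumacher, "Compensator synthesis using (C,A,B)-pairs," *IEEE Trans. Automat. Control*, 25, 1980.

[3] L. C. G. Lebon and C. Altafini, "Geometric control theory over networks: Minimal node cardinality disturbance decoupling problems," arXiv:2510.16689.

[4] G. Conte, A. M. Perdon, E. Zattoni and C. H. Moog, "Invariance, controlled invariance and conditioned invariance in structured systems and applications to disturbance decoupling," *IOP Conf. Ser.: Mater. Sci. Eng.*, 2019.

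[5] L. C. G. Lebon, J. de Vlas, J. K. Fichte and C. Altafini, "A polynomial-time algorithm for the minimal input/output node cardinality disturbance decoupling problem over networks via output feedback," arXiv:2610.22735.

[6] L. C. G. Lebon, J. Lindberg and C. Altafini, "Minimal input cardinality disturbance decoupling of coupled oscillators via output feedback with application to power networks," arXiv:2604.14977.

[7] C. Commault, J.-M. Dion and A. Perez, "Disturbance rejection for structured systems," *IEEE Trans. Automat. Control*, 36, 1991.

[8] J. W. van der Woude, "On the structure at infinity of a structured system," *Linear Algebra Appl.*, 148, 1991.

[9] A. Isidori, A. J. Krener, C. Gori-Giorgi and S. Monaco, "Nonlinear decoupling via feedback: A differential geometric approach," *IEEE Trans. Automat. Control*, 26, 1981.

[10] R. M. Hirschorn, "(A,B)-invariant distributions and disturbance decoupling of nonlinear systems," *SIAM J. Control Optim.*, 19, 1981.

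[11] H. J. C. Huijberts, H. Nijmeijer and L. L. M. van der Wegen, "Dynamic disturbance decoupling for nonlinear systems," *SIAM J. Control Optim.*, 30, 1992.

[12] R. Andiarti and C. H. Moog, "Output feedback disturbance decoupling in nonlinear systems," *IEEE Trans. Automat. Control*, 41, 1996.

[13] X. Xia and C. H. Moog, "Disturbance decoupling by measurement feedback for SISO nonlinear systems," *IEEE Trans. Automat. Control*, 44, 1999.

[14] R. Pothin, C. H. Moog and X. Xia, "Disturbance decoupling of nonlinear MISO systems by static measurement feedback," *Kybernetika*, 38, 2002.

[15] M. T. Angulo, A. Aparicio and C. H. Moog, "Structural accessibility and structural observability of nonlinear networked systems," arXiv:1812.04961.

[16] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability with full excitations," arXiv:2405.07636.

[17] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, 109, 1981.

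[18] K. Murota, *Matrices and Matroids for Systems Analysis*, Springer, 2000.

[19] J. D. Pryce, "A simple structural analysis method for DAEs," *BIT*, 41, 2001.
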